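# When Does Competition Between Regulation-Providing and Fixed-Power Charging Stations Do Harm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares competition with monopoly in the electric vehicle charging model of Shuai, Maillé and Pelov, where the regulation-providing station chooses its default charging power before prices are set. We assume that regulation rewards never make its net energy cost negative. With the model's exponential user preferences, competition is at least as good as monopoly for users, society and the grid at any fixed default power. Once that power is chosen, all three comparisons can be reversed.

The worst-case ratio of monopolistic to competitive welfare is exactly $1+1/e$, both for users and for society. Neither can lose if the wholesale cost of a recharge is at most the mean willingness to pay for it, and both can lose at every higher cost. The loss of regulation is unbounded in general. For given signal probabilities, we determine its worst case to within 10%, provided that regulation-up has probability at most $1/2$ and reluctance to power variations is small. For uniform preferences the worst-case welfare ratio is exactly $5/4$.

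## I. Introduction

An Electric Vehicle (EV) that stays parked longer than it needs to charge can help balance the grid by changing its power on request. Should this slower, regulation-providing service be sold by the operator of ordinary charging, or by a competitor?

Shuai, Maillé and Pelov study a single operator in [2] and two competing stations in [1]. Their numerical comparison favors competition on three counts: user welfare, social welfare and the amount of regulation. Their model is one of vertical differentiation [3], [4]. Competition is known to distort product choice, sometimes enough to make concentration preferable: see Steiner [5], Reisinger [6] on entry, Johnson and Rhodes [7] on mergers, and Miyashita [8] on hedonic Cournot markets. To our knowledge, the worst-case size of this effect has not been determined for a quality-then-price game.

In this paper we ask how much competition can lose through the *default power*, the rate at which EVs charge when the grid requests nothing. A low default power gives a slow service, which attracts users who would otherwise stay away. A high one gives a close substitute for ordinary charging. An independent station profits from the clients it takes from its rival, whereas a monopolist already serves them.

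Our results assume nonnegative net energy costs. For exponential preferences, the three conclusions of [1] hold at every fixed default power. When that power is chosen, we obtain the exact worst-case welfare ratio, the exact wholesale price above which a welfare loss becomes possible, and bounds on the loss of regulation. We also find the exact welfare ratio for a family of distributions ranging from uniform to exponential.

Several tools are borrowed. Inequality (7) is a form of Arrow's replacement effect, studied for product innovation in [9], [10]. Bounding welfare by the profit of a deviation follows Vetta [11]. The extension to other distributions uses the concavity results of [12], [13] and a surplus bound in the manner of [14].

Section II recalls the model, and Section III treats a fixed default power. Section IV gives the main results, and Section V concludes.

## II. Model description

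### A. Regulation mechanism

We use the model of [1]. Every EV needs energy $C_B$. The *S-charging* station (S) delivers the full power $P_d$. The *R-charging* station (R) delivers $0$, $P_d$ or $xP_d$ on an up, down or null signal. These signals have positive probabilities $\rho_u,\rho_d,\rho_n$, and $x\in[0,1]$ is the default power. In units of $P_d$, the power at R has mean and variance
$$p(x)=\rho_d+\rho_nx,\qquad \delta(x)^2=\rho_d+\rho_nx^2-p(x)^2 .$$

### B. Regulation incentives

Energy costs $t>0$ per kWh. The grid pays $r_ut$ per kWh forgone on an up signal, and discounts extra energy by the fraction $r_d$ on a down signal. Our money unit is $\bar\theta P_d$, the mean willingness to pay for a full-power recharge. A recharge then costs $\tau=tC_B/(\bar\theta P_d)$ to S, and
$$c(x)=\tau\,\frac{(1-\rho_ur_u)x+\rho_d(1-r_d)(1-x)}{p(x)}\tag{1}$$
to R. Unlike [1], we always assume $0\le r_d\le1$ and $0\le r_u\le1/\rho_u$, so that $c\ge0$.

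The energy moved on request, per unit of energy that R delivers, is
$$g(x)=\frac{\rho_ux+\rho_d(1-x)}{p(x)}.\tag{2}$$
If R has market share $\alpha$, we measure the *amount of regulation* by $V=\alpha g(x)$.

### C. User preferences

The quality of R is $q(x)=p(x)-\gamma\delta(x)$, where $\gamma\ge0$ is the reluctance to power variations. As in [1], we assume that $q_0=q(0)$ and $q_1=q(1)$ are positive. The function $q$ is concave and $q'(1)=\rho_nq_1/(1-\rho_u)>0$. Hence $q$ is strictly increasing, and $q_1\le1-\rho_u$.

Given recharge prices $T_s$ and $T_r$, a user of type $\theta$ takes the best of $\theta-T_s$, $\theta q-T_r$ and $0$. Except in Section IV-C, $\theta$ is exponential with mean 1. User welfare $U$ is the mean utility. Social welfare is $W=U+R_s+R_r$, where $R_s$ and $R_r$ are the stations' net revenues, rewards included.

**Definition II.1.** Under *competition* (superscript $E$), R chooses $x$, and then both stations set prices simultaneously. We consider pure subgame perfect equilibria. Under *monopoly* (superscript $M$), one operator chooses $x$, $T_s$ and $T_r$ to maximize $R_s+R_r$.

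Our results hold however ties are broken.

## III. Analysis of the game

Fix $x$ and write
$$\varepsilon=1-q,\qquad y=\tau-c/q\le\tau .$$
In the exponential model we multiply all shares, revenues and welfare values by $e^\tau$, which leaves ratios unchanged.

### A. Monopoly and Nash equilibrium

The next statement rewrites the solutions of [1], [2] in the coordinates we need.

**Proposition III.1.**

*(a) If $y\ge0$, the monopolist's revenue and R-share are*
$$M=qe^{y-1}+\varepsilon e^{-1-qy/\varepsilon},\qquad \alpha^M=e^{y-1}-e^{-1-qy/\varepsilon}.\tag{3}$$
*If $y\le0$, then $M=1/e$ and $\alpha^M=0$. In both cases $U^M=M$ and $W^M=2M$, and the largest feasible social welfare at $x$ is $eM$.*

*(b) If $y>-\varepsilon$, we call $x$ active. The price equilibrium is then unique, with $T_s=\tau+\varepsilon$ and $T_r=q(\tau-v)$, where $v$ attains*
$$R_r=\max_{-\varepsilon\le v\le y}q(y-v)\big(e^v-e^{-1-qv/\varepsilon}\big)>0.\tag{4}$$
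*With $z=e^{-1-v/\varepsilon}$ and $s=z/(\varepsilon+qz)$, we have $0<z<s<1$ and*
$$\begin{gathered}y=v+1-s,\qquad \alpha=e^v(1-z),\qquad R_r=q(1-s)\alpha,\\ R_s=\varepsilon ze^v,\qquad U=qe^v+R_s=R_r+se^v.\end{gathered}\tag{5}$$

*(c) If $y\le-\varepsilon$, every price equilibrium has $\alpha=R_r=0$, $R_s\le U$ and $W\ge2/e$.*

Proof in Appendix A.

In every price equilibrium $R_s+R_r\le U$, so $W^E\le2U^E$. Whatever default powers the two regimes use, it follows that
$$\frac{U^M}{U^E}\le\frac{W^M}{W^E}.\tag{6}$$

### B. A fixed default power

**Proposition III.2.** *If both regimes use the same $x$, then $U^E\ge U^M$, $W^E\ge W^M$ and $V^E\ge V^M$. Moreover, the equilibrium revenue of R satisfies*
$$R_r\ge M-1/e.\tag{7}$$

Proof in Appendix A.

Any harm from competition must therefore come from the choice of $x$.

## IV. Comparison between the Nash equilibrium and the monopolistic case

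From now on, $x^M$ maximizes $M(x)$ and $x^E$ maximizes $R_r(x)$.

### A. User welfare and social welfare

**Proposition IV.1.** *Over all markets of Section II,*
$$\sup\frac{U^M}{U^E}=\sup\frac{W^M}{W^E}=1+\frac1e .$$

Proof in Appendices B and D.

The monopolist always achieves the fraction $2/e$ of the optimal social welfare. The price of anarchy of the two-stage game is thus exactly $(e+1)/2\approx1.86$, compared with a factor $e/2\approx1.36$ for monopoly.

**Proposition IV.2.**

*(a) If $\tau\le1$, that is, $tC_B\le\bar\theta P_d$, then $U^E\ge U^M$ and $W^E\ge W^M$.*

*(b) For every $\tau>1$ there is a sequence of markets, with $\gamma=0$, along which both $U^M/U^E$ and $W^M/W^E$ have lower limit at least*
$$L(\tau)=1+(1-e^{1-\tau})\exp\Big(-1-\frac{\tau}{e^{\tau-1}-1}\Big)>1.\tag{8}$$

Proof in Appendices C and D.

For example, $L(3)\approx1.20$ and $L(5)\approx1.33$. These markets have rare, highly rewarded up signals. The independent station uses the rewards to replace S at almost the same quality and price. The monopolist can instead keep S and open a slow service beside it.

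The upper bound in Proposition IV.1 and Proposition IV.2(a) use only $0<q<1$ and $c\ge0$. They therefore hold for any compact menu of such qualities and costs.

### B. Amount of regulation

Let
$$K=\frac{1-\rho_u}{\rho_u}\cdot\frac{q_1}{q_0},$$
and consider the condition
$$\frac{q(x)-q_0}{q_1-q_0}\le\frac{x\,p(1)}{p(x)}\qquad\text{for all }x\in[0,1].\tag{9}$$
Appendix D shows that (9) holds for $\gamma=0$ and for all sufficiently small $\gamma$. If $\rho_u=\rho_d=\rho$, it holds whenever $\gamma\sqrt{\rho(1-\rho)}\le\rho_n$.

**Proposition IV.3.**

*(a) If $\rho_u\le1/2$, then $V^M\le1.1\,K\,V^E$.*

*(b) Fix signal probabilities and $\gamma$ satisfying $\rho_u\le1/2$ and (9). There are rewards, depending on $\tau$, for which $V^M/V^E\to K>1$ as $\tau\to\infty$. For large $\tau$, these markets also have $U^E<U^M$ and $W^E<W^M$.*

*(c) Fix $\tau<1$, $\gamma=0$ and $r_u=r_d=1$. As $\rho_u=\rho_d\to0$, we have $V^E/V^M\to0$.*

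Proof in Appendices D and E.

Part (b) reverses all three conclusions at once. Part (c) shows that a low wholesale price, which protects users, does not protect the grid. There, R becomes an ordinary slow charger that provides almost no regulation.

### C. Other preference distributions

For $k\ge1$, let $\Pr(\theta>r)=(1-r/k)^k$ on $[0,k]$, and assume $\tau<k$. The distribution is uniform for $k=1$ and tends to the exponential as $k\to\infty$.

**Proposition IV.4.** *For these preferences, consider equilibria in which no station prices below its cost in any subgame. Then*
$$\sup\frac{U^M}{U^E}=\sup\frac{W^M}{W^E}=1+\Big(\frac{k}{k+1}\Big)^{k+1}.$$
*For uniform preferences this equals $5/4$.*

Proof in Appendix F.

### D. Application to the French market data

The experiments of [1] use $P_d=20$ kW, $C_B=50$ kWh, $t=0.03$ €/kWh and $\bar\theta\in[0.1,0.5]$. Thus $\tau\in[0.15,0.75]$, and Proposition IV.2(a) proves that competition harms neither users nor society for any rewards in our range. That range contains the daily average rewards reported in [1], though not all the half-hourly ones. For $\bar\theta=0.1$, the guarantee stops at $t=0.04$ €/kWh.

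With $\rho_u=\rho_d=0.48$ and $\gamma=0.05$, as in [1], condition (9) holds and $K\approx1.179$. Over all wholesale prices and rewards in our range, the worst value of $V^M/V^E$ then lies between $1.17$ and $1.30$.

## V. Conclusion and perspective

In this model, competition lowers prices for a given regulation service, but it can change which service is offered. With exponential preferences and nonnegative net costs, the resulting welfare loss is at most a factor $1+1/e$. It cannot occur unless a recharge costs more than the average user would pay. A grid operator that prescribes the same default power in both regimes recovers all three benefits of competition.

We have not determined the exact constant in Proposition IV.3(a). It also remains open whether two competing R-charging stations always suffice to beat the monopolist considered here.

## Appendix A

*Proof of Proposition III.1.* By the usual integration by parts [3], total revenue is at most the expectation of
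$$\max\{0,\ q(\theta-1)-c,\ \theta-1-\tau\}.$$
The prices $T_r=c+q$ and $T_s=\tau+1$ attain this bound, which is also the user welfare at those prices. Since $c\ge0$ and $\theta$ is memoryless, the bound is $1/e$ times the optimal social welfare. Integration gives (a).

By [1, Prop. III.1], the best response of S is the median of $\tau+\varepsilon$, $T_r/q$ and $\tau+1$. Thus $\tau+\varepsilon\le T_s\le\tau+1$, and $T_s=\tau+\varepsilon$ whenever R has clients.

If $y\le-\varepsilon$, R could have clients only at a loss, so it has none. With $m=T_s-\tau\in(0,1]$, we get $U=e^{-m}$ and $R_s=me^{-m}$. This proves (c).

If $y>-\varepsilon$, R can earn a positive revenue, so it has clients. At the price $q(\tau-v)$ it serves the types between $\tau-v$ and $\tau+1+qv/\varepsilon$, which gives (4). The objective $q(y-v)e^v(1-z)$ is strictly log-concave, and its first-order condition is $y-v=1-s$. The rest of (5) follows by integration and from $s=z+qs(1-z)$. ∎

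*Proof of Proposition III.2.* The inactive case follows from Proposition III.1(c) and (6). Otherwise put $u=q(1-s)/\varepsilon$, so that $s=z(1+u)$. The expressions in (3) become
$$e^v(qe^{-s}+\varepsilon ze^{-u})\quad\text{and}\quad e^v(e^{-s}-ze^{-u}).$$
By concavity, $1-e^{-s}\ge z(1-e^{-1-u})\ge z(1-e^{-u})$. Hence $\alpha\ge\alpha^M$.

The first expression is at least $M$ even when $y<0$, by convexity of the exponential. Also $W^E=e^v(2q+3\varepsilon z-s)$, and
$$s=qs+\varepsilon z+qz(1-s)\le qs(2-s)+\varepsilon z\le2q(1-e^{-s})+\varepsilon z.$$
Thus $W^E\ge2M$, and (6) gives $U^E\ge U^M$.

Inequality (7) is immediate for $y\le0$. For $y\ge0$ and fixed $q$, the envelope theorem gives $\partial_yR_r=q\alpha\ge q\alpha^M=\partial_yM$. Integrating from $y=0$ proves (7). ∎

## Appendix B

*Upper bound in Proposition IV.1.* If $x^E$ is inactive, then every $x$ is inactive, and $W^E\ge2/e=W^M$. Otherwise, convexity of the exponential gives, at any active $x$,
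$$\frac1e\le qe^{v-1}+\varepsilon e^{-1-qv/\varepsilon}=qe^{v-1}+R_s.\tag{10}$$
Let $\Pi=R_s+R_r$ at $x^E$. By (7), the optimality of $x^E$, and (10),
$$M(x^M)\le\frac1e+R_r(x^M)\le\frac1e+R_r(x^E)\le\frac{U^E}{e}+\Pi .$$
Since $\Pi\le U^E$,
$$W^M\le\frac2eU^E+2\Pi\le\Big(1+\frac1e\Big)(U^E+\Pi).$$
The bound for users follows from (6). ∎

## Appendix C

*Proof of Proposition IV.2(a).* We may assume that $x^E$ is active. Since $\tau\le1$, we have $y\le1$ at every $x$. Let $\beta=(e-1)/(e+1)$, and define the increasing function
$$\Psi(R)=R+\min\{1,\ 2/e+\beta R\}.$$
We show that $2M\le\Psi(R_r)$ at every $x$, and that $\Psi(R_r)\le W^E$ at every active $x$. Then
$$W^M\le\Psi(R_r(x^M))\le\Psi(R_r(x^E))\le W^E,$$
and (6) completes the proof.

The first inequality is clear for $y\le0$, so Steps 1 and 2 assume $0<y\le1$. The function $M=M(q,y)$ is increasing and convex in $y$. Also, $M(q,1)=q+\varepsilon e^{-1/\varepsilon}$ is convex in $q$ and equals $1/e$ at $q=0$.

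**Step 1: $M-1/e\le\frac{e}{e+1}R_r$, equivalently $2M\le2/e+(1+\beta)R_r$.**

If $q\le1/2$, convexity in each variable gives
$$M-1/e\le2qy\big(M(\tfrac12,1)-1/e\big)=qy(1-1/e)^2.$$
Taking $v=0$ in (4) gives $R_r\ge qy(1-1/e)$. This suffices because $1-1/e<e/(e+1)$.

If $q\ge1/2$, then $e^{-qy/\varepsilon}\le e^{-y}$, so
$$e(M-1/e)\le(e^y-1)(q-\varepsilon e^{-y}).$$
Since $q(1-qy)\le qe^{-qy}\le e^{-y}$, we have
$$q^2e^{\varepsilon y}\ge q^2(1+\varepsilon y)=q-\varepsilon q(1-qy)\ge q-\varepsilon e^{-y}.$$
Taking $v=\varepsilon y$ in (4) therefore gives $eR_r\ge y(e-e^{-y})(q-\varepsilon e^{-y})$. It remains to check that
$$\frac{e^y-1}{y}\le\frac{e}{e+1}(e-e^{-y}).$$
The left side is convex and the right side is concave. The inequality holds as $y\to0$, and with equality at $y=1$.

**Step 2: $2M\le1+R_r$.**

If $q\le3/4$, then $M\le M(\frac34,1)<0.76$. Step 1 gives $R_r\ge(1+1/e)(M-1/e)$, which is at least $2M-1$ in this range.

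If $q>3/4$, put $v=0.6\sqrt\varepsilon\le0.3$. For $y\le v$ we have $M\le e^{-0.7}<1/2$, and the claim holds. For $y\in[v,1]$, formula (4) gives
$$R_r\ge\ell(y):=q(y-v)e^v(1-e^{-1-v/\varepsilon}).$$
The function $2M-1-\ell$ is convex in $y$ and negative at $y=v$, so we need only check $y=1$. We have $(1-v)e^v\ge1-0.36\varepsilon$. The bound $e^{-r}\le4/(er)^2$ gives $e^{-1-v/\varepsilon}\le0.64\varepsilon$. Hence
$$\ell(1)\ge q(1-\varepsilon)=1-2\varepsilon+\varepsilon^2\ge1-2\varepsilon+2\varepsilon e^{-1/\varepsilon}=2M(q,1)-1.$$

**Step 3: $G:=W^E-R_r\ge\min\{1,\ 2/e+\beta R_r\}$.**

By (5) and (10),
$$G=qe^v+2R_s\ge2/e+(1-2/e)qe^v.$$
Now $R_r=qe^v(1-s)(1-z)$ and $0.57\beta<1-2/e$. The claim therefore holds whenever $(1-s)(1-z)\le0.57$.

Put $w=-\ln z$. The condition $y\le1$ reads $\varepsilon(w-1)\le s$. Substituting $\varepsilon=z(1-s)/(s(1-z))$ gives
$$\frac{s^2}{1-s}\ge\frac{w-1}{e^w-1},$$
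and the right side increases on $[\ln4,\ln6]$. This settles three ranges:

| Range of $z$ | Lower bound on $s$ | Upper bound on $(1-s)(1-z)$ |
|---|---|---|
| $[1/4,1)$ | $1/4$, since $s>z$ | $0.5625$ |
| $[1/5,1/4]$ | $0.30$ | $0.56$ |
| $[1/6,1/5]$ | $0.32$ | $0.567$ |

If $z<1/6$, then $0.79\varepsilon\le s\le1/(1+5\varepsilon)$, so $\varepsilon<0.42$. The expression
$$G=qe^{\varepsilon(w-1)}+2\varepsilon e^{-1-q(w-1)}$$
increases in $w$ for $w\ge1$. Evaluating it at $w=\ln6$ gives $G\ge e^{0.79\varepsilon}(1-2\varepsilon/3)$. This bound is log-concave in $\varepsilon$, equals 1 at $\varepsilon=0$, and exceeds $1.003$ at $\varepsilon=0.42$. Hence $G\ge1$. ∎

## Appendix D

**Condition (9).** Its right side equals $x+\rho_nx(1-x)/p(x)$. Its left side minus $x$ vanishes at both endpoints and has second derivative $O(\gamma)$. Thus (9) holds for $\gamma=0$ and for small $\gamma$.

Suppose $\rho_u=\rho_d=\rho$, and let $\sigma=\sqrt{\rho(1-\rho)}$. The left side of (9) is then $x+2\gamma\rho x(1-x)/(\sigma+\delta)$. Both $\sigma$ and $\delta$ are at least $\rho p/\sigma$: the first because $p\le1-\rho$, and the second by Cauchy–Schwarz, since the power is zero with probability $\rho$. So $\gamma\sigma\le\rho_n$ suffices.

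**A tariff.** Assume (9). Take $r_d=1$, and choose $r_u$ so that $c(1)=q_1\ln(q_1/q_0)$. This gives $1\le r_u\le1/\rho_u$ whenever $c(1)\le\tau$. By (1), $c(x)=c(1)xp(1)/p(x)$. Condition (9) and the strict convexity of $q\ln(q/q_0)$ imply $c>q\ln(q/q_0)$ for $0<x<1$. Therefore $A(x):=qe^{y-1}$ satisfies
$$A(x)<A(0)=A(1)\qquad(0<x<1).\tag{11}$$
At active points, (5) gives
$$R_r=A(1-s)e^s(1-z).\tag{12}$$

*Proof of Proposition IV.2(b), and of the lower bound in Proposition IV.1.* Fix $\tau>1$. Take $\gamma=0$, $\rho_d=e^{1-\tau}$ and the tariff above, and let $\rho_u\to0$. Then $A(0)=1$ and $U^M\ge M(0)=L(\tau)$.

At $x=1$ we have $y>1$ and $\varepsilon=\rho_u$. For each fixed $v\in(0,1)$, formula (4) gives $\liminf R_r(1)\ge(1-v)e^v$. Letting $v\to0$ shows that $\liminf R_r(x^E)\ge1$. By (11) and (12), this forces $R_r\to1$ and $s\to0$ at $x^E$. Since $v\le\tau$, we get $U^E=R_r+se^v\to1$.

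This proves the claim for users, and (6) extends it to social welfare. Finally, $L(\tau)\to1+1/e$ as $\tau\to\infty$. ∎

*Proof of Proposition IV.3(b).* Use the same tariff and let $\tau\to\infty$. Neither $c(x)$ nor $A(x)/A(0)$ depends on $\tau$. Put $\eta(x)=e^{-\tau/\varepsilon(x)}$. Uniformly in $x$, we have $v=\tau+O(1)$, so $z$ and $s$ are of exact order $\eta$. By (3), (5) and (12),
$$M=A(1+\Theta(\eta)),\qquad R_r=A(1-\Theta(\eta)),\qquad U=A(1+O(\eta)),$$
where $U$ is the competitive user welfare at $x$. By (11), $x^M$ and $x^E$ can accumulate only at 0 or 1.

Since $\varepsilon$ is strictly decreasing, $\eta(1)\ll\eta(\frac12)\ll\eta(0)$. For large $\tau$, it follows that:

- for $x\ge1/2$, both $M(x)$ and $U(x)$ are smaller than $M(0)$;
- for $x\le1/2$, $R_r(x)$ is smaller than $R_r(1)$.

Hence $x^M\to0$, $x^E\to1$ and $U^E<U^M$. By (6), also $W^E<W^M$. In both regimes the R-share is asymptotic to $A/q$, so
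$$\frac{V^M}{V^E}\to\frac{g(0)\,q_1}{g(1)\,q_0}=K. \qquad ∎$$

*Proof of Proposition IV.3(c).* Here $q$ is affine in $x$, and $c$ is concave with $c\le\tau$. The integral expression in Appendix A shows that $M$ is convex in $x$. Since $M(0)>1/e=M(1)$, we have $x^M=0$, and $V^M\to(e^\tau-1)/e>0$.

Fix a quality $q\in(\tau,1)$. It is available for small $\rho_u$, and there $y\ge-\tau\varepsilon/q>-\varepsilon$. Thus $R_r(x^E)$ is bounded away from zero. Since $R_r\le qe^\tau$ at every $x$, so is $q(x^E)$. Hence $V^E\le e^\tau\rho_u/q(x^E)\to0$. ∎

## Appendix E

*Proof of Proposition IV.3(a).* We may assume $V^M>0$, so that $x^M$ and $x^E$ are active. Unprimed symbols refer to the price equilibrium at $x^E$, and primed symbols to the price equilibrium at $x^M$. We know that $R_r\ge R_r'$ and $\alpha^M\le\alpha'$. Since $\rho_u\le1/2$, the function $g$ is nonincreasing, from $1$ to $\rho_u/(1-\rho_u)$.

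**Case 1: $x^E<x^M$.** The quantity $\varepsilon\alpha=\varepsilon(ez)^{-\varepsilon}(1-z)$ increases with $\varepsilon$ and decreases with $z$. Suppose $\varepsilon\alpha<\varepsilon'\alpha'$. Since $\varepsilon>\varepsilon'$, this implies $z>z'$. The identity
$$R_r=\varepsilon\alpha\,\frac{q(1-z)}{1-q(1-z)}$$
then gives $R_r<R_r'$, a contradiction. Hence
$$V^M/V^E\le\varepsilon/\varepsilon'\le(1-q_0)/(1-q_1).$$
This is at most $K$ provided that $q_0(1-q_0)\le q_1(1-q_1)(1-\rho_u)/\rho_u$. That inequality is clear if $q_1\le1/2$. Otherwise its right side is at least $q_1(1-\rho_u)\ge1/4$.

**Case 2: $x^E\ge x^M$.** It suffices to prove $q'\alpha^M\le1.1B$, where $B=q\alpha$.

Suppose first that $B<1$. Using $z=\varepsilon s/(1-qs)$, regard $B$ as a function of $(q,s)$. It decreases in $s$. With $w=-\ln z$,
$$\partial_q\ln B=\frac1q-(w-1)+(1-z)+\frac z\varepsilon .$$
This derivative is positive wherever $B<1$. Indeed, if $\varepsilon(1-z)^2<z^2$, then $z/\varepsilon>e^w-2+z>w-1$. Otherwise, $B<1$ implies $\varepsilon(w-1)<\varepsilon/q+z/(1-z)$, so
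$$\varepsilon\,\partial_q\ln B>\varepsilon(1-z)-z^2/(1-z)\ge0.$$
Consequently $B(q',s)\le B$. If $s'\ge s$, this gives $B'\le B$. If $s'<s$, then $B'=R_r'/(1-s')\le R_r/(1-s)=B$. In both cases $q'\alpha^M\le B'\le B$.

Suppose now that $B\ge1$. By (3), $q'\alpha^M\le A':=q'e^{y'-1}$, so we may assume $A'>1.1$. At $x^M$, take $v=y'-0.78$ in (4). Then $v>0.315-\ln q'\ge2\varepsilon'$, because $2(1-r)+\ln r\le1-\ln2$ for all $r>0$. Therefore
$$B\ge R_r\ge R_r'\ge0.78\,e^{0.22}(1-e^{-3})A'>A'/1.1 . \qquad ∎$$

## Appendix F

*Proof of Proposition IV.4.* We drop the scaling by $e^\tau$. Write
$$Q(r)=(1-r/k)^k,\qquad H(r)=(1-r/k)Q(r),\qquad \mu=\frac k{k+1},\qquad \kappa=\mu^k.$$
Suppose R serves $(\theta_1,\theta_2)$ and S serves $(\theta_2,k)$; either interval may be empty. Integration gives
$$U=\mu\,[\,qH(\theta_1)+\varepsilon H(\theta_2)\,].\tag{13}$$

**Monopoly.** The virtual type is $\varphi(\theta)=\theta/\mu-1$, and $\Pr(\varphi(\theta)>r)=\kappa Q(r)$ for $r\ge0$. As in Appendix A, $M=\kappa W^*$, where $W^*$ is the optimal social welfare at $x$. The first-order conditions make $M$ equal to the bracket in (13). Thus $U^M=\mu M$ and $W^M=(1+\mu)M$.

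**Competition.** We use the following form of Borell's theorem [12], [13]. Suppose a density $f$ on an interval has $f^{1/(k-1)}$ concave, or is constant when $k=1$. Then the $k$-th root of the probability of the sections of a convex planar set is concave where positive.

Each station's demand $D(m)$, as a function of its margin $m$, has this form. Revenues are therefore continuous and quasi-concave, so price equilibria exist. Their graph is closed, so selecting the best one for R at each $x$ yields a subgame perfect equilibrium.

Let $m^*>0$ be an optimal margin, with revenue $R$. The tangent to $D^{1/k}$ at $m^*$ gives $D(m)\le D(m^*)\big(1+(m^*-m)/(km^*)\big)_+^k$. Hence
$$\int_0^\infty D(m)\,dm\le R/\kappa,\tag{14}$$
which also holds when $R=0$. The integral is the gain in user welfare from offering that station's service at cost, compared with not offering it.

Let $W_S=\mathbb E(\theta-\tau)_+$. Apply (14) to R at $x^M$, where $T_s\ge\tau$, and to S at $x^E$:
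$$W^*(x^M)-W_S\le R_r(x^M)/\kappa\le R_r(x^E)/\kappa,\qquad W_S\le U^E+R_s(x^E)/\kappa.$$
With $\Pi=R_s+R_r$ at $x^E$, this gives $M\le\kappa U^E+\Pi$.

No station gains from a small price cut. For R this gives $R_r\le qH(\theta_1)$. For S it gives $R_s\le\varepsilon H(\theta_2)$ if R has clients, and $R_s\le H(\theta_2)$ otherwise. By (13), $\mu\Pi\le U^E$. Hence (6) remains valid, and
$$W^M\le(1+\mu)(\kappa U^E+\Pi)\le(1+\mu\kappa)(U^E+\Pi).$$

**Tightness.** Fix $\tau\in(\mu,k)$ and $\xi\in(0,1)$. Put $a=\varphi(\tau)\in(0,\tau)$. The function $(r-a)Q(r)$ has its unique maximum $H_0:=H(\tau)$ at $r=\tau$, and $H_0<\max_r rQ(r)=\mu\kappa$. Take
$$\gamma=0,\qquad r_d=1,\qquad c(1)=q_1a,\qquad \rho_d=(1-\xi)H_0/(\mu\kappa),$$
and let $\rho_u\to0$.

The revenue R would earn without a rival is $\max_r(q(x)r-c(x))Q(r)$. It is convex in $x$, and equals $(1-\xi)H_0$ at $x=0$ and $q_1H_0$ at $x=1$. At $x=1$, fix $r\in(a,\tau)$ and let R charge $q_1r$. Since $T_s\ge\tau$, R serves every type above $r$ once $\rho_u$ is small. Letting $r\to\tau$ shows that $R_r(1)\to H_0$.

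It follows that $x^E\to1$ and $T_r\to\tau$. Since $T_s\ge\tau$, we get $U^E\to W_S=\mu H_0$.

At $x=0$, assigning types below $\tau$ to R and the others to S gives $W^*\ge\rho_d(\mu-kQ(\tau))+\mu H_0$. Therefore
$$\liminf\frac{U^M}{U^E}\ge(1-\xi)\Big(1-\frac{kQ(\tau)}{\mu}\Big)+\mu\kappa .$$
Let $\xi\to0$ and $\tau\to k$. The right side tends to $1+\mu^{k+1}$, and (6) gives the same lower bound for social welfare. ∎
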